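# Upper Ginchev derivatives for nonpolyhedral ordering cones: the sharp orders three and seven

Claude

*Autonomous unpublished manuscript*

**Abstract** Rahmo, Stasiak and Studniarski proved a necessary condition of every order $\nu$ for weak Pareto minimizers with respect to a polyhedral cone. We study this condition in finite dimensions for arbitrary closed convex pointed cones with nonempty interior, taking one component for each nonzero vector of the dual cone. For every nonpolyhedral cone and every $\nu\ge1$, it fails for a function which is of class $C^{\nu-1,\alpha}$ for all $\alpha<1$. For functions of class $C^{\nu-1,1}$, it holds for all cones if $\nu\le3$, and also if $\nu\le7$ and the direction is interior to the feasible set. Both bounds are sharp. There are polynomial counterexamples of order four for every nonpolyhedral semialgebraic cone, and an unconstrained polynomial counterexample of order eight for the five-dimensional Lorentz cone.

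**Keywords** Vector optimization · Higher-order conditions · Ginchev derivatives · Nonpolyhedral cone · Lorentz cone

## 1 Introduction

The directional derivatives of Ginchev [4] yield optimality conditions of all orders for arbitrary scalar functions. For vector functions, the work closest to ours follows three lines:

1. Conditions for a scalarized problem [5, 9]. In [9], for example, the cone is arbitrary, and a maximum over the dual cone is taken before differentiating.
2. Conditions for general cones under assumptions on the difference quotients. Luu [11] requires them to converge. Ginchev, Guerraggio and Rocca use their cluster points, at order one for Lipschitz functions [7] and at order two for $C^{1,1}$ functions [6].
3. Conditions using componentwise lower and upper limits [12–14]. These allow very irregular functions, but the cone is polyhedral.

Theorem 1 of Rahmo, Stasiak and Studniarski [12] belongs to the third line. Let the ordering cone be $Q=\{z:Az\ge0\}$, and consider a tangent direction at a weak minimizer $\bar x$ of $f$. The theorem says that if the upper Ginchev derivatives of $A(f-f(\bar x))$ of orders below $\nu$ vanish, then the derivative of order $\nu$ has a nonnegative component.

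This statement makes sense for any cone if all nonzero vectors of the dual cone are admitted as rows of $A$. We call it $(N_\nu)$ and ask when it is true. The answers, for finite-dimensional spaces and closed convex pointed cones with nonempty interior, are as follows.

| Function and direction | $(N_\nu)$ holds | There is a counterexample |
|---|---|---|
| Arbitrary $f$, contingent direction | Polyhedral $Q$, all $\nu$ [12] | Every nonpolyhedral $Q$, all $\nu\ge1$ |
| $f\in C^{\nu-1,1}$, contingent direction | Every $Q$, $\nu\le3$ | Every nonpolyhedral semialgebraic $Q$, all $\nu\ge4$ |
| $f\in C^{\nu-1,1}$, interior direction | Every $Q$, $\nu\le7$ | Lorentz cones of dimension at least five, all $\nu\ge8$; every nonpolyhedral semialgebraic $Q$, all $\nu\ge10$ |

The counterexamples in the first row are unconstrained and of class $C^{\nu-1,\alpha}$ for all $\alpha<1$, so the smoothness assumption in the other rows is sharp in the Hölder scale. The remaining counterexamples are polynomial. We also prove $(N_\nu)$ along interior directions for every function, cone and order, provided that the derivative of order $\nu$ is finite at one interior point of the dual cone.

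At orders one and two, the positive results rest on the same compactness argument as [6, 7], and we claim no novelty there. To our knowledge, the bounds three and seven and the characterization of polyhedral cones by $(N_\nu)$ are new.

Sections 2 and 3 contain auxiliary results on cones and on polynomials. Condition $(N_\nu)$ is defined in Sect. 4. The positive results are proved in Sect. 5, and the counterexamples are constructed in Sect. 6.

## 2 Nonpolyhedral ordering cones

Throughout, $Q\subset\mathbb R^m$ is a closed convex pointed cone with nonempty interior, and $Q^*=\{\lambda:\lambda^Tz\ge0\ \ \forall z\in Q\}$. Fix $e\in\operatorname{int}Q$ and put

$$\Lambda:=\{\lambda\in Q^*:\lambda^Te=1\},\qquad \rho(z):=\min_{\lambda\in\Lambda}\lambda^Tz .$$

The set $\Lambda$ is a compact base of $Q^*$. Up to signs, $\rho$ is the standard scalarizing functional of [8]. It is Lipschitz, positively homogeneous and nondecreasing with respect to $Q$, and

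$$z\in Q\Leftrightarrow\rho(z)\ge0,\qquad z\in\operatorname{int}Q\Leftrightarrow\rho(z)>0,\qquad \rho(z+se)=\rho(z)+s. \tag{1}$$

We need two known facts. A compact convex set of dimension at least two is a polytope if all its two-dimensional sections through a fixed relative interior point are polygons (Klee [10]). A semialgebraic function of one variable is analytic outside a finite set [2].

**Proposition 1** *Suppose that $Q$ is not polyhedral.*

(a) *There exist $q,d\in\mathbb R^m$ such that the convex function $h(s):=-\rho(q+sd)$ satisfies*

$$h(0)=0,\qquad h(s)>0\ \text{ for } s>0,\qquad h(s)=o(s)\ \text{ as } s\to0^+. \tag{2}$$

(b) *If $Q$ is semialgebraic, then $q,d$ can be chosen so that, in addition,*

$$h(s)=s^2+\mu s^3+O(s^4)\quad\text{as } s\to0,\ \text{ for some }\mu\in\mathbb R. \tag{3}$$

*Proof* (a) Take a compact base of $Q$ containing $e$. It is not a polytope, so some plane through $e$ cuts it in a convex body $\Pi$ which is not a polygon. The extreme points of $\Pi$ accumulate, from one side at least, at a point $q$ of the boundary curve of $\Pi$. Let $d$ be the tangent direction at $q$ on that side. Then $\operatorname{dist}(q+sd,\Pi)=o(s)$.

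If $q+sd\in\Pi$ for some $s>0$, then the boundary of $\Pi$ on that side begins with a segment, contrary to the choice of $q$. Hence $q+sd\notin Q$ for $s>0$. Now (2) follows from (1) and the Lipschitz continuity of $\rho$.

(b) Let $q_0,d_0,h_0$ be as in (a). The function $h_0$ is semialgebraic, hence analytic on some interval $(0,\eta)$. By (2) it is not affine there, so $h_0''(s_0)>0$ for some $s_0\in(0,\eta)$. Put

$$\kappa:=\sqrt{2/h_0''(s_0)},\qquad q:=q_0+s_0d_0+h_0(s_0)e,\qquad d:=\kappa\,(d_0+h_0'(s_0)e).$$

Then $h(s)=h_0(s_0+\kappa s)-h_0(s_0)-\kappa s h_0'(s_0)$. This gives (3), and (2) follows by convexity. $\square$

*Remark 1* For $\lambda\in\Lambda$ we have $\lambda^T(q+sd)\ge-h(s)$. Therefore (2) implies that

$$\text{either}\quad\lambda^Tq>0,\qquad\text{or}\quad\lambda^Tq=0\ \text{ and }\ \lambda^Td\ge0. \tag{4}$$

## 3 Nonnegative polynomials along parabolas

We write points of $\mathbb R^n$ as $(t,w)\in\mathbb R\times\mathbb R^{n-1}$, and put $w=tu$ when $t>0$. Unless stated otherwise, limits are taken as $(t,u)\to(0^+,0)$. A property holds *eventually* if, for some $\delta>0$, it holds whenever $0<t<\delta$ and $\|u\|<\delta$.

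Every real polynomial $\varphi$ on $\mathbb R^n$ can be written as

$$\varphi(t,tu)=\sum_{j\ge0}t^jp_j(u),\qquad \deg p_j\le j .$$

We denote by $p_{j,i}$ the homogeneous part of $p_j$ of degree $i$.

The next proposition is the source of both bounds. Testing along parabolas is a classical idea [1], and the case $k=5$ is a directional relative of the fourth-order test at degenerate critical points (cf. [3]). The case $k=6$ is the one needed for order seven.

**Proposition 2** *Let $k\ge1$ be an integer. Suppose that $\varphi(t,tu)\ge0$ eventually, and that*

$$\liminf\ t^{-(k-1)}\varphi(t,tu)=0. \tag{5}$$

(a) *We have $p_0=0$. If $k\ge2$, then $p_1=0$. If $k\ge3$, then $p_2$ is a positive semidefinite quadratic form. If $k\ge4$, then $p_3(0)=0$.*

(b) *If $k\le6$, then $\varphi(t,t^2v)=O(t^k)$ for some $v\in\mathbb R^{n-1}$.*

*Proof* (a) Equality (5) also holds with $k-1$ replaced by any $j\in\{0,\dots,k-1\}$. If $p_0,\dots,p_{j-1}$ vanish identically, then $t^{-j}\varphi(t,tu)=p_j(u)+O(t)$. Hence $p_j\ge0$ near $0$ and $p_j(0)=0$. Since $\deg p_j\le j$, this proves the first three assertions in turn.

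If $k\ge4$, then $p_2\ge0$ gives $t^{-3}\varphi(t,tu)\ge p_3(0)+o(1)$, with equality for $u=0$. Thus $p_3(0)=0$.

(b) For $k\le4$, take $v=0$. Let $k\ge5$. By (a),

$$\varphi(t,t^2v)=t^4E_4(v)+t^5E_5(v)+O(t^6),$$

where

$$E_4(v)=p_2(v)+p_{3,1}(v)+p_4(0),\qquad E_5(v)=p_{3,2}(v)+p_{4,1}(v)+p_5(0).$$

Replacing $\varphi(t,w)$ by $\varphi(t,w+t^2v_0)$ preserves the hypotheses and the form $p_2$, and translates the argument of $E_4$ and $E_5$ by $v_0$. Below, $c$ and $C$ denote positive constants.

*Step 1: the coefficient of $t^4$.* The polynomial $E_4$ is nonnegative and has degree at most two, so it attains its minimum. After a translation, the minimum is at $0$. Thus $p_{3,1}=0$ and $p_4(0)\ge0$.

Let $N$ be the null space of $p_2$. For small $u\in N$, we have $p_3(u)=\lim_{t\to0^+}t^{-3}\varphi(t,tu)\ge0$. For a general small $u$, let $a$ be its component in $N^\perp$. Since $\nabla p_3(0)=0$, we get $p_3(u)\ge-C\|a\|\|u\|$. Also $p_2(u)\ge2c\|a\|^2$. Consequently,

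$$t^{-4}\varphi(t,tu)\ge c\|a/t\|^2+p_4(0)+o(1). \tag{6}$$

By (5), $p_4(0)=0$. This settles the case $k=5$.

*Step 2: a second translation.* Let $k=6$. Now $E_4=p_2$ vanishes on $N$, so $E_5\ge0$ on $N$. Since $E_5$ has degree at most two, it attains its minimum over $N$. Translating by a vector of $N$, we may assume that this minimum is at $0$. The translation does not change $E_4$, so Step 1 still applies. In addition, $p_5(0)\ge0$, the form $p_{4,1}$ vanishes on $N$, and $p_{3,2}$ is positive semidefinite on $N$.

Let $Z$ be the null space of the restriction of $p_{3,2}$ to $N$, and write

$$u=a+b+z,\qquad a\in N^\perp,\quad b\in N\cap Z^\perp,\quad z\in Z.$$

For fixed $b,z$ and all small real $s$,

$$0\le p_3(sz+s^2b)=s^3p_{3,3}(z)+s^4\big(p_{3,2}(b)+\nabla p_{3,3}(z)^Tb\big)+O(s^5).$$

Hence $p_{3,3}(z)=0$. The coefficient of $s^4$ is then nonnegative for all $b$, which forces $\nabla p_{3,3}(z)^Tb=0$. It follows that $p_{3,3}(b+z)=O(\|b\|^2\|u\|)$. So, for small $u$,

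$$p_3(z)=0,\qquad p_3(b+z)\ge c\|b\|^2. \tag{7}$$

For every $\xi\in N^\perp$ and every $z$ in a fixed neighborhood of $0$ in $Z$, we also have

$$H(\xi,z):=p_2(\xi)+\nabla p_3(z)^T\xi+p_4(z)=\lim_{s\to0^+}s^{-4}\varphi\big(s,s(z+s\xi)\big)\ge0. \tag{8}$$

*Step 3: the coefficient of $t^5$.* Taylor's formula and $p_{4,1}(b)=0$ give

$$\begin{aligned}p_3(u)&=p_3(b+z)+\nabla p_3(z)^Ta+O\big(\|a\|^2+\|a\|\|b\|\big),\\ p_4(u)&=p_4(z)+O\big(\|a\|+\|b\|\|u\|\big).\end{aligned}$$

Choose a sequence $(t,u)\to(0^+,0)$ along which $t^{-5}\varphi(t,tu)\to0$. By (6), $a/t\to0$ along this sequence. Using (7) and (8), we obtain

$$t^{-5}\varphi(t,tu)\ge\frac{H(a/t,z)}{t}+c\|b/t\|^2-o(1)\big(1+\|b/t\|\big)+p_5(0)\ge p_5(0)-o(1).$$

Thus $p_5(0)=0$, and the translated polynomial satisfies $\varphi(t,0)=O(t^6)$. $\square$

## 4 Multiobjective optimization

Let $f:\mathbb R^n\to\mathbb R^m$, and let $S\subset\mathbb R^n$ be closed. A point $\bar x\in S$ is a *weak local minimizer* of $f$ on $S$ if $f(x)-f(\bar x)\notin-\operatorname{int}Q$ for all $x\in S$ near $\bar x$.

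A direction $y\ne0$ is *contingent* to $S$ at $\bar x$ if $\bar x+\tau_ky_k\in S$ for some sequences $\tau_k\to0^+$ and $y_k\to y$. It is *interior* if $\bar x+\tau y'\in S$ for all small $\tau>0$ and all $y'$ near $y$.

For $\lambda\in Q^*\setminus\{0\}$, let $D^j(\lambda)$ be the upper Ginchev derivative of order $j$ of $\lambda^T(f-f(\bar x))$ at $\bar x$ in the direction $y$:

$$D^j(\lambda):=\limsup_{(\tau,y')\to(0^+,y)}\frac{j!}{\tau^j}\Big(\lambda^T\big(f(\bar x+\tau y')-f(\bar x)\big)-\sum_{i=0}^{j-1}\frac{\tau^i}{i!}D^i(\lambda)\Big).$$

As in [12], it is defined, possibly with an infinite value, whenever the preceding derivatives are finite.

**Definition 1** Let $\nu\ge1$. *Condition $(N_\nu)$* at $(\bar x,y)$ is the following implication: if $D^j(\lambda)=0$ for all $0\le j<\nu$ and all $\lambda\in Q^*\setminus\{0\}$, then $D^\nu(\lambda)\ge0$ for some $\lambda\in Q^*\setminus\{0\}$.

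For polyhedral $Q$, [12, Theorem 1] gives $(N_\nu)$ at every weak local minimizer and in every contingent direction, for all $f$ and $\nu$.

*Remark 2* In [12], $S=\{x\in C:-g(x)\in D\}$, where $D$ is a closed convex cone. The direction $y$ is contingent to $C$, and the Hadamard derivative of $g$ satisfies $-dg(\bar x;y)\in\operatorname{int}D$. Such a direction is contingent to $S$, and it is interior if $C=\mathbb R^n$. Conversely, our setting is obtained by taking $C=S$, $g=0$ and $D=\mathbb R$.

After an affine change of variables, we may assume that $\bar x=0$ and $y=(1,0)$. We do so in all proofs, and we put

$$F:=f(0)-f.$$

Weak local minimality then means that $F(x)\notin\operatorname{int}Q$ for all feasible $x$ near $0$.

**Proposition 3** *Condition $(N_\nu)$ fails if and only if, for every $\lambda\in\Lambda$,*

$$\liminf\ t^{-\nu}\lambda^TF(t,tu)>0, \tag{9}$$

$$\liminf\ t^{-(\nu-1)}\lambda^TF(t,tu)=0. \tag{10}$$

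*In this case, for each $\lambda_0\in\operatorname{int}Q^*$ there is $C>0$ such that, eventually,*

$$\|F(t,tu)\|\le C\lambda_0^TF(t,tu). \tag{11}$$

*Proof* Write $\tau y'=(t,tu)$. Then $t/\tau\to1$ as $y'\to y$. Hence, if the derivatives of orders below $j$ vanish,

$$D^j(\lambda)=-j!\,\liminf\ t^{-j}\lambda^TF(t,tu).$$

Moreover, (9) and (10) imply that this lower limit is zero for all $j<\nu$. This proves the equivalence.

Let $e_1,\dots,e_m$ be the standard basis, and choose $\eta>0$ such that $\lambda_0\pm\eta e_i\in Q^*\setminus\{0\}$ for all $i$. By (9), these finitely many functionals are eventually positive on $F(t,tu)$. Thus $\eta|F_i|\le\lambda_0^TF$ eventually, which gives (11). $\square$

## 5 Necessary optimality conditions

We write $f\in C^{\nu-1,1}$ if $f$ has a Lipschitz derivative of order $\nu-1$ near $\bar x$. For $\nu=1$, this means that $f$ itself is Lipschitz near $\bar x$. For such a function, $F=P+R$, where $P$ is the Taylor polynomial of degree $\nu-1$ and, for some $M>0$, eventually

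$$\|R(t,tu)\|\le Mt^\nu,\qquad\|R(t,tu)-R(t,0)\|\le Mt^\nu\|u\|. \tag{12}$$

If (9) and (10) hold, then for each $\lambda\in\Lambda$ the polynomial

$$\varphi_\lambda(t,w):=\lambda^TP(t,w)+M\|\lambda\|t^\nu$$

eventually satisfies

$$0\le\lambda^TF\le\varphi_\lambda\le\lambda^TF+2M\|\lambda\|t^\nu. \tag{13}$$

Hence Proposition 2 applies to $\varphi_\lambda$ with any $k\in\{1,\dots,\nu\}$.

**Theorem 1** *Let $1\le\nu\le3$, and let $\bar x$ be a weak local minimizer of $f\in C^{\nu-1,1}$ on $S$. Then $(N_\nu)$ holds in every contingent direction.*

*Proof* Suppose that it fails. Apply Proposition 2(a) to $\varphi_\lambda$ with $k=\nu$. It shows that $\lambda^TP=0$ if $\nu\le2$, and that $\lambda^TP$ is a positive semidefinite quadratic form in $w$ if $\nu=3$. Since $\lambda\in\Lambda$ is arbitrary, $P$ takes its values in $Q$, and $P(t,0)=0$.

Choose $(t_k,u_k)\to(0^+,0)$ with $x_k:=(t_k,t_ku_k)\in S$. By (12), we may assume that

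$$t_k^{-\nu}F(t_k,0)=t_k^{-\nu}R(t_k,0)\to r\in\mathbb R^m.$$

By (9), $\lambda^Tr>0$ for all $\lambda\in\Lambda$, so $r\in\operatorname{int}Q$. The second estimate in (12) gives $t_k^{-\nu}R(x_k)\to r$. For large $k$, therefore,

$$F(x_k)=P(x_k)+R(x_k)\in Q+\operatorname{int}Q=\operatorname{int}Q.$$

This contradicts weak minimality. $\square$

**Theorem 2** *Let $1\le\nu\le7$, and let $\bar x$ be a weak local minimizer of $f\in C^{\nu-1,1}$ on $S$. Then $(N_\nu)$ holds in every interior direction.*

*Proof* Suppose that it fails, and fix $\lambda_0\in\Lambda\cap\operatorname{int}Q^*$. Apply Proposition 2(b) to $\varphi_{\lambda_0}$ with $k=\min\{\nu,6\}$. Since $k\ge\nu-1$, we obtain $v$ with $\varphi_{\lambda_0}(t,t^2v)=O(t^{\nu-1})$. By (11) and (13), also $F(t,t^2v)=O(t^{\nu-1})$. As $P(t,t^2v)$ is a polynomial in $t$, it follows from (12) that

$$F(t,t^2v)=t^{\nu-1}z+t^\nu r(t),$$

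where $z\in\mathbb R^m$ and $r(t)$ is bounded as $t\to0^+$.

Choose $t_i\to0^+$ such that $r(t_i)$ converges to some $r$. By (9), every $\lambda\in\Lambda$ satisfies $\lambda^Tz\ge0$, and $\lambda^Tr>0$ if $\lambda^Tz=0$. Thus $z\in Q$, and the relatively open sets

$$\{\lambda\in\Lambda:\lambda^T(\theta z+r)>0\},\qquad\theta>0,$$

increase with $\theta$ and cover $\Lambda$. By compactness, $\theta z+r\in\operatorname{int}Q$ for some $\theta$. For large $i$, we get

$$t_i^{-\nu}F(t_i,t_i^2v)=(t_i^{-1}-\theta)z+\big(\theta z+r(t_i)\big)\in\operatorname{int}Q.$$

The points $(t_i,t_i^2v)$ are feasible for large $i$, because the direction is interior. This contradicts weak minimality. $\square$

Under a finiteness assumption, neither smoothness nor a bound on the order is needed.

**Theorem 3** *Let $\nu\ge1$, let $\bar x$ be a weak local minimizer of an arbitrary function $f$ on $S$, and let $y$ be an interior direction. If $D^\nu(\lambda_0)$ is finite for some $\lambda_0\in\operatorname{int}Q^*$, then $(N_\nu)$ holds.*

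*Proof* Suppose that it fails. By the finiteness assumption, $t^{-\nu}\lambda_0^TF(t,tu)$ is bounded along some sequence $(t,u)\to(0^+,0)$. By (11), $t^{-\nu}F(t,tu)$ converges along a subsequence, and by (9) its limit lies in $\operatorname{int}Q$. Hence $F$ takes values in $\operatorname{int}Q$ at feasible points arbitrarily close to $0$, a contradiction. $\square$

## 6 Sharpness of the assumptions

In each construction we define $F$ with $F(0)=0$, and take $f=-F$, $\bar x=0$ and $y=(1,0)$. For $n=1$, this means $y=1$.

We begin with the smoothness assumption.

**Theorem 4** *Let $Q$ be nonpolyhedral, and let $\nu\ge1$. There is a function $f:\mathbb R\to\mathbb R^m$, locally of class $C^{\nu-1,\alpha}$ for every $\alpha\in(0,1)$, such that $0$ is a global weak minimizer of $f$ on $\mathbb R$ and*

$$D^0(\lambda)=\dots=D^{\nu-1}(\lambda)=0,\qquad D^\nu(\lambda)=-\infty\qquad\text{for all }\lambda\in Q^*\setminus\{0\}.$$

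*Proof* Take $q,d,h$ from Proposition 1(a). By convexity and (2), $h$ is an increasing bijection of $[0,\infty)$. Hence $\varepsilon_0(s):=h^{-1}(2/\sqrt s)$, $s\ge1$, decreases to zero. Let $\chi$ be a smooth probability density supported in $(0,1)$, and put

$$\varepsilon(s):=\int_0^1\varepsilon_0(s-r)\chi(r)\,dr,\qquad s\ge2.$$

Then $\varepsilon\ge\varepsilon_0$, $\varepsilon(s)\to0$ as $s\to\infty$, and every derivative of $\varepsilon$ is bounded. Define

$$W(s):=s\big(q+\varepsilon(s)d\big)+\sqrt s\,e,\qquad F(t):=\begin{cases}t^\nu W\big(2+\log(1+1/t)\big),&t>0,\\-|t|^\nu e,&t\le0.\end{cases}$$

We have $\rho(W(s))=\sqrt s-s\,h(\varepsilon(s))\le-\sqrt s$. Thus $\rho(F(t))\le-|t|^\nu$ for all $t$, and $0$ is a global weak minimizer.

The function $W$ and each of its derivatives are $O(s)$. By the chain rule,

$$F^{(j)}(t)=O\big(|t|^{\nu-j}\log(1/|t|)\big)\quad\text{as }t\to0,\ t\ne0,\qquad 0\le j\le\nu.$$

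So $F\in C^{\nu-1}$. Integrating the estimate for $j=\nu$ shows that $F^{(\nu-1)}$ has a local modulus of continuity $O(r\log(1/r))$, which gives the stated regularity. The estimate for $j=0$ shows that the Ginchev derivatives of orders below $\nu$ vanish.

Finally, (4) gives $\lambda^TW(s)\to+\infty$ for every $\lambda\in\Lambda$. Hence $D^\nu(\lambda)=-\infty$. $\square$

Next we show that Theorem 1 stops at order three.

**Theorem 5** *Let $Q$ be semialgebraic and nonpolyhedral, and let $\nu\ge4$. There are a polynomial map $f:\mathbb R^2\to\mathbb R^m$ and a closed convex set $S$ such that $0$ is a global weak minimizer of $f$ on $S$, but $(N_\nu)$ fails in a contingent direction. Moreover, all the derivatives $D^\nu(\lambda)$ are finite.*

*Proof* Take $q,d,h,\mu$ from Proposition 1(b). For $L\ge\max\{1,\mu^2\}$ and $v\in\mathbb R$, put

$$\omega(v):=v^2+\mu v+L,\qquad G(v):=\omega(v)q+vd+e.$$

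Since $\omega(v)\ge(v^2+L)/2$, we have

$$v^2/\omega(v)\le2,\qquad|v|/\omega(v)\le L^{-1/2}.$$

For large $L$, we can therefore use (3) at $s=v/\omega(v)$ for every $v$. Writing $\omega=\omega(v)$ and using $\rho(G(v))=1-\omega h(v/\omega)$, we obtain

$$\begin{aligned}\omega\,\rho(G(v))&=\omega-v^2-\frac{\mu v^3}{\omega}+O\Big(\frac{v^4}{\omega^2}\Big)\\&=L+\frac{\mu v(\mu v+L)}{\omega}+O(1)=L+O(\sqrt L),\end{aligned}$$

uniformly in $v$. Fix $L$ so large that

$$0<\rho(G(v))\le\frac{2L}{\omega(v)}\le\frac{4L}{v^2+L}\qquad\text{for all }v. \tag{14}$$

Define

$$F(t,w):=t^{\nu-4}\big[(w^2+\mu t^2w+Lt^4)q+t^2w\,d+(t^4-t^5)e\big],$$

$$S:=\{(t,w):t\ge0,\ w\ge2\sqrt L\,t^{3/2}\}.$$

The set $S$ is closed and convex, and $(1,0)$ is contingent to it at $0$. For $t>0$,

$$F(t,w)=t^\nu\big(G(v)-te\big),\qquad v:=w/t^2. \tag{15}$$

If $(t,w)\in S$ and $t>0$, then $v^2\ge4L/t$, so (14) gives $\rho(F(t,w))\le0$. By continuity this holds on all of $S$. Hence $0$ is a global weak minimizer.

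Let $\lambda\in\Lambda$. By (14), $\lambda^TG$ is an everywhere positive polynomial of degree at most two. It therefore attains a positive minimum. By (15), this minimum equals the lower limit in (9), since every fixed $v$ is realized by $u=tv\to0$. This proves (9), (10) and the finiteness of $D^\nu(\lambda)$. $\square$

*Example 1* For the cone of positive semidefinite $2\times2$ matrices and $\nu=4$, one can take

$$F(t,w)=\begin{bmatrix}w^2+t^4&t^2w\\t^2w&t^4-t^5\end{bmatrix},\qquad S=\{(t,w):t\ge0,\ w\ge t^{3/2}\}.$$

Here (15) holds with $e$ the identity matrix and $G(v)$ positive definite for all $v$. On the other hand, $\det F=t^5(t^3-t^4-w^2)\le0$ on $S$.

Theorem 5 also shows that Theorem 3 does not extend to contingent directions. We now show that Theorem 2 stops at order seven. The construction uses the classical monomial curve $(s^3,s^4,s^5)$.

**Theorem 6** *Let $\nu\ge8$. Let $Q$ be a Lorentz cone of dimension at least five, or the cone of positive semidefinite matrices of size at least four. There is a polynomial map $f:\mathbb R^3\to\mathbb R^m$ such that $0$ is a global weak minimizer of $f$ on $\mathbb R^3$, but $(N_\nu)$ fails.*

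*Proof* Consider first the five-dimensional Lorentz cone, in the form

$$\mathcal L:=\{(\xi,\eta,\zeta)\in\mathbb R\times\mathbb R^3\times\mathbb R:\ \xi,\zeta\ge0,\ \|\eta\|^2\le\xi\zeta\}.$$

Put

$$g(t,w):=\big(w_1^2-tw_2,\ w_1w_2-t^3,\ t^2w_2\big),\qquad F:=t^{\nu-8}\big(t^8,\ t^4g,\ \|g\|^2\big).$$

Every value of $F$ satisfies $\|\eta\|^2=\xi\zeta$, so none lies in $\operatorname{int}\mathcal L$. Hence $0$ is a global weak minimizer.

We claim that $\gamma:=g/t^4$ satisfies $\|\gamma\|\to\infty$ as $t\to0^+$, uniformly in $w$. Otherwise $g=O(t^4)$ along a sequence with $t\to0^+$. The third component gives $w_2=O(t^2)$, and then the first gives $w_1=O(t^{3/2})$. The second component is therefore $-t^3+O(t^{7/2})$, a contradiction.

Let $\lambda=(\lambda_1,\lambda_2,\lambda_3)\in\mathcal L^*\setminus\{0\}$. For $t>0$,

$$t^{-\nu}\lambda^TF=\lambda_1+\lambda_2^T\gamma+\lambda_3\|\gamma\|^2.$$

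The right-hand side is nonnegative for every $\gamma\in\mathbb R^3$. So either $\lambda_3>0$, or it is a positive constant. In both cases (9) follows.

Along $(t,w_1,w_2)=(s^3,s^4,s^5)$ with $s\to0^+$, we have $w/t\to0$ and $\gamma=(0,0,s^{-1})$. Thus $t^{-(\nu-1)}F=O(s)$, which proves (10).

For each of the other cones there is a linear map $J$ such that $J^{-1}(Q)=\mathcal L$ and the range of $J$ meets $\operatorname{int}Q$. For Lorentz cones, append zeros to $\eta$. For matrix cones, append zeros if necessary and use

$$J(\xi,\eta,\zeta)=\begin{bmatrix}\zeta&\eta^T\\\eta&\xi I\end{bmatrix}.$$

Then $J^T$ maps $Q^*\setminus\{0\}$ into $\mathcal L^*\setminus\{0\}$, and $J^{-1}(\operatorname{int}Q)\subset\operatorname{int}\mathcal L$. Hence $JF$ has the required properties. $\square$

In this example $D^\nu(\lambda)=-\infty$ on $\operatorname{int}Q^*$. By Theorem 3, this must happen in every counterexample with an interior direction.

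From order ten onward, any nonpolyhedral semialgebraic cone can be used.

**Theorem 7** *Let $Q$ be semialgebraic and nonpolyhedral, and let $\nu\ge10$. There is a polynomial map $f:\mathbb R^4\to\mathbb R^m$ such that $0$ is a weak local minimizer of $f$ on the half-space $t\ge0$, but $(N_\nu)$ fails in the interior direction $(1,0)$.*

*Proof* Take $q,d,h$ from Proposition 1(b). There is $c>0$ such that $h(s)\ge c\min\{s^2,1\}$ for $s\ge0$. For $t>0$ and $u=w/t$, put

$$\Phi:=(u_2-u_1^2)^2+(u_3-u_2^2)^2+(t-u_3^2)^2,\qquad a:=\frac{\Phi}{t^4}+\frac{u_1^2}{t},\qquad\varepsilon:=u_1^2+t,$$

$$F:=t^\nu\Big(a(q+\varepsilon d)+\frac{c}{100}\,e\Big).$$

Both $t^8a$ and $t^2\varepsilon$ are polynomials in $(t,w)$ that vanish at $0$. Hence so is $F$.

We claim that

$$a\min\{\varepsilon^2,1\}\ge1/100\qquad\text{for }0<t\le1\text{ and all }u. \tag{16}$$

If $\Phi\ge t^2/100$, this follows from $\varepsilon\ge t$. Otherwise each of the three differences in $\Phi$ has absolute value less than $t/10$. We then obtain successively

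$$|u_3|\ge0.9\,t^{1/2},\qquad|u_2|\ge0.8\,t^{1/4},\qquad u_1^2\ge0.7\,t^{1/4}.$$

The left-hand side of (16) is thus at least $0.7^3t^{-1/4}$, which proves the claim.

By (16), $\rho(F)=t^\nu\big(c/100-a\,h(\varepsilon)\big)\le0$ for $0<t\le1$. By continuity, $\rho(F)\le0$ also for $t=0$. So $0$ is a weak local minimizer on the half-space.

For $\lambda\in\Lambda$, (4) shows that $\lambda^T(q+\varepsilon d)\ge0$ eventually, and (9) follows. Along $u=(s,s^2,s^4)$, $t=s^8$ with $s\to0^+$, we have $\Phi=0$ and $ta=s^2\to0$. This gives (10). $\square$

Theorems 4 and 5, together with [12, Theorem 1], give the following characterization.

**Corollary 1** *Fix $\nu\ge1$. The cone $Q$ is polyhedral if and only if $(N_\nu)$ holds for all functions, at all weak local minimizers and in all contingent directions. If $Q$ is semialgebraic and $\nu\ge4$, it suffices to test polynomial maps on closed convex subsets of $\mathbb R^2$.*

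*Remark 3* In Theorems 4–7, the derivatives of orders below $\nu$ vanish and $D^\nu(\lambda)<0$ for every nonzero $\lambda\in Q^*$. Hence no other choice of rows from $Q^*$, finite or infinite, restores the condition. Restricting it to Pareto minimizers does not help either. Adding $\|x\|^{2\nu}e$ to $f$ preserves (9) and (10), and gives $f(x)-f(0)\notin-Q$ for all feasible $x\ne0$ near $0$.

*Remark 4* The bounds three and seven are optimal over the class of all cones, and three is optimal for each nonpolyhedral semialgebraic cone. We have not decided orders eight and nine along interior directions for every individual cone, for instance for the three-dimensional Lorentz cone. Nor have we classified the cones that are not semialgebraic when the data are smooth and the order exceeds these bounds.
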